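\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\underline{p}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\md}{\mathsf{mid}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{A Square-Root Dichotomy for Attack and Defense Games on Networks with Transit Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Attack and Defense Games with Transit Losses}
\institute{}
\maketitle

\begin{abstract}
We study attack and defense games on networks (Bloch et al.~\cite{bcd}) in which an attack harms every node that it gets past, and not only its target. Suppose that a defender loses the same amount in both cases, and that all defenders have a fixed, efficiently computable, smooth cost function $c$ with $c'(0)=0$ and $c''>0$. We prove that an $\eps$-Nash equilibrium can be computed in time polynomial in the input size and $\log(1/\eps)$ if $\sqrt{1-x}\,c'(x)$ is nondecreasing, and that the problem is PPAD-complete otherwise. The cost $x^2/2$ is on the hard side, but we show that it becomes tractable under the standard assumption that losses are at most $1$. For this cost and under this assumption, we also give a fully polynomial approximation scheme for arbitrary transit losses not exceeding the losses of a target.
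\end{abstract}

\section{Introduction}

A shipment of drugs damages the countries that it crosses, an army damages the land that it marches through, and an intruder compromises every machine on the way to the one she wants. In each case an intermediate node has its own reason to stop an attack aimed at somebody else.

Bloch, Chatterjee, and Dutta~\cite{bcd} model decentralized interception as a game between an attacker, who picks a target and a path, and $n$ nodes, each of which buys a probability of stopping her. Only the target can be harmed. Ka\'zmierowski and Dziubi\'nski~\cite{kd} compute a Nash equilibrium (NE) of this game in time $O(n^4)$ for quadratic costs, and for other convex costs they reduce the problem to one equation in one unknown. They point out that their method is meant for games in which the attack affects no node other than the target. Indeed, it uses two facts: a node that is never a target does not invest, and the equilibrium attack paths form a tree. Both fail when transit is harmful. A node invests as soon as the attack may pass through him, so the attacker has a reason to spread her attack over many routes to the same target.

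\paragraph{Our Contribution}
We give defender $k$ a \emph{transit loss} $\ell_k\le d_k$, next to the loss $d_k$ that he suffers as a target. The model of~\cite{bcd,kd} has $\ell_k=0$. We consider additive $\eps$-NE and convex, efficiently computable costs with $c_k'(0)=0$ (Assumption~\ref{ass:cost}).

Our main result, Theorem~\ref{th:dichotomy}, classifies the games with $\ell_k=d_k$ by their common cost function $c$, assumed to have a continuous positive second derivative. \emph{If $\sqrt{1-x}\,c'(x)$ is nondecreasing, an $\eps$-NE can be found in time polynomial in the input size and $\log(1/\eps)$. For every other $c$ the problem is PPAD-complete.} For example, the marginal cost $x(1-x)^{-\theta}$, with rational $\theta$, is easy for $\theta\ge 1/2$ and hard for $0\le\theta<1/2$. The algorithm rests on the fact that the equilibrium conditions become a monotone variational inequality when they are written in the square roots of certain node potentials. It allows different costs at different nodes. The same fact shows that the equilibrium defense is unique when every $\sqrt{1-x}\,c_k'(x)$ is strictly increasing.

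We also treat unequal losses. Let $\kappa=\max_k d_k/\ell_k$.
\begin{itemize}
\item The hardness holds for every fixed ratio $\ell_k/d_k\in(0,1]$, however small, and already for $\eps=n^{-2}$ (Theorem~\ref{th:hard}).
\item If every $(1-x)c_k'(x)$ is nondecreasing, an $\eps$-NE can be found in time polynomial in the input size, $\kappa$, and $\log(1/\eps)$ (Theorem~\ref{th:unequal}).
\item The same bound holds in the main setting of~\cite{bcd,kd}, that is, for $c_k(x)=x^2/2$ and $d_k\le1$. In that setting there is also an algorithm polynomial in the input size and $1/\eps$ for all $0\le\ell_k\le d_k$ (Theorem~\ref{th:quadratic}). Without a bound on the losses, quadratic costs are PPAD-complete.
\end{itemize}

\paragraph{Related Work}
The closest works are~\cite{bcd,kd}, and we know of no earlier study of their game with transit losses. Zero-sum interception on a network was solved by Washburn and Wood~\cite{ww}. Games with several independent defenders include interdependent defense games~\cite{cco}, where risk is transferred between neighbours but the attacker chooses no route, and the decentralized interdiction games of~\cite{shlus}, which are solved there by Lemke's algorithm.

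Several of our tools come from elsewhere. The square-root inequality was suggested by the separation lemma of Arrow, Block, and Hurwicz~\cite{abh} for markets with gross substitutes, which is combined with the ellipsoid method in~\cite{cpv}. In our game, gross substitutability corresponds to $(1-x)c_k'(x)$ being nondecreasing, so the tractable class extends beyond it. Related flow problems are studied in~\cite{gsv}, and thin flows with resetting were recently reduced to linear exchange markets~\cite{thin}. Section~\ref{sec:unequal} uses the comparison principle for M-functions~\cite{rh}, the link between order and $1$-norm nonexpansiveness~\cite{ct}, and an active set method in the style of Chandrasekaran~\cite{ch}. The hardness proof starts from \textsc{Pure-Circuit}~\cite{dfhm} and passes through threshold gates like those of~\cite{pp}.

\section{The Model}\label{sec:model}

The \emph{attacker}, node $0$, and the \emph{defenders}, $[n]=\{1,\ldots,n\}$, are the nodes of a connected undirected graph $G$. We write $i\sim k$ for adjacency. Defender $k$ has a value $b_k>0$ to the attacker, a target loss $d_k>0$, a transit loss $\ell_k\in[0,d_k]$, and a cost function $c_k$. The numbers are rational and $L$ denotes the length of the input.

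All players move simultaneously. Defender $k$ chooses an interception probability $x_k\in[0,1]$. The attacker chooses a distribution $\pi$ over simple paths $P$ from $0$ to a defender $t(P)$, the target. An attack along $P$ reaches $k\in P$ with probability $\alpha_k(P)$, the product of $1-x_i$ over the defenders $i$ preceding $k$ on $P$. The attacker's payoff from $P$ is
\[
b_{t(P)}\,\alpha_{t(P)}(P)\,(1-x_{t(P)}).
\]
The payoff of defender $k$ is $-(1-x_k)W_k-c_k(x_k)$, where
\[
W_k=d_k\sum_{P:\,t(P)=k}\pi(P)\alpha_k(P)+\ell_k\sum_{P\ni k:\,t(P)\ne k}\pi(P)\alpha_k(P)
\]
is his \emph{exposure}. Note that $W_k$ does not depend on $x_k$.

\begin{assumption}\label{ass:cost}
Every $c_k$ is convex and differentiable on $[0,1)$, with $c_k(0)=c_k'(0)=0$ and $c_k(1)=\lim_{x\to1}c_k(x)\le\infty$. It is efficiently computable in the following sense. On $[0,1-\delta]$, the function $c_k'$ has Lipschitz constant at most $(2/\delta)^{\poly(L)}$ and can be evaluated with error $\delta$ in time polynomial in $L$, $\log(1/\delta)$, and the length of the argument.
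\end{assumption}

A profile $(\pi,x)$ is an \emph{$\eps$-NE} if no player can gain more than $\eps$ by deviating. An algorithm has to list the support of $\pi$ explicitly. By convexity, defender $k$ can gain at most
\begin{equation}\label{eq:regret}
|W_k-c_k'(x_k)|.
\end{equation}

\begin{definition}
A cost function $c$ is \emph{$\theta$-steep} if $(1-x)^\theta c'(x)$ is nondecreasing on $[0,1)$.
\end{definition}
Every $1$-steep function is $\frac12$-steep. The function $x^2/2$ is neither.

\section{Properties of the Nash Equilibria}\label{sec:properties}

Fix $x$ and suppose that the attacker's best response payoff $U$ is positive. Define the \emph{potentials}, possibly infinite, by
\[
z_0=U,\qquad a_k=\frac{U}{\max_{P\ni k}\alpha_k(P)},\qquad z_k=\frac{a_k}{1-x_k}.
\]
Thus $U/a_k$ and $U/z_k$ are the best probabilities of reaching $k$ and of getting past $k$.

\begin{observation}\label{obs:potentials}
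We have $a_k=\min_{i\sim k}z_i\ge U$ and $z_k\ge b_k$. If a path $P$ yields at least $(1-\gamma)U$, where $\gamma<1$, then for consecutive nodes $i,k$ of $P$,
\[
(1-\gamma)\frac{U}{a_k}\le\alpha_k(P)\le \frac{U}{a_k},\qquad (1-\gamma)z_i\le a_k\le z_i,\qquad (1-\gamma)z_k\le b_{t(P)}.
\]
\end{observation}
\begin{proof}
Erasing the loops of a walk does not decrease its product of factors $1-x_i$. This gives the formula for $a_k$, and $z_k\ge b_k$ holds because no path yields more than $U$. Replacing the part of $P$ before $k$ by a best path to $k$ cannot yield more than $U$ either, which gives the bound on $\alpha_k(P)$. The rest follows because $\alpha_k(P)\le U/z_i$ and $P$ yields at most $b_{t(P)}U/z_k$. \qed
\end{proof}

The next proof shows where the square root comes from.

\begin{theorem}\label{th:unique}
If $\ell_k=d_k$ and $\sqrt{1-x}\,c_k'(x)$ is strictly increasing for all $k$, then all NE have the same vector $x$.
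\end{theorem}
\begin{proof}
Marginal costs tend to infinity at $1$. So in a NE $x_k<1$, $U>0$, and $c_k'(x_k)=W_k$. Let $H_k=\sqrt{1-x_k}\,c_k'(x_k)/d_k$. Observation~\ref{obs:potentials} with $\gamma=0$ gives
\[
U\cdot\Pr\nolimits_\pi[k\in P]=a_kc_k'(x_k)/d_k=\sqrt{a_kz_k}\,H_k .
\]
Mark the quantities of a second NE with tildes. For consecutive nodes $i,k$ of a path $P$ in the support of $\pi$ we have $a_k=z_i$ and $\tilde a_k\le\tilde z_i$. At its target $t$ we have $z_t=b_t\le\tilde z_t$. Telescoping,
\[
\sqrt{\tilde z_0/z_0}+\sum_{k\in P\setminus\{0\}}\Big(\sqrt{\tilde z_k/z_k}-\sqrt{\tilde a_k/a_k}\Big)\ge1 .
\]
Multiply by $U\pi(P)$ and sum over $P$. With $\Delta_k=\sqrt{z_k\tilde a_k}-\sqrt{a_k\tilde z_k}$ we get $\sum_kH_k\Delta_k\le\sqrt{z_0\tilde z_0}-z_0$. Adding the same inequality with the equilibria exchanged,
\[
\sum_k(H_k-\tilde H_k)\Delta_k\le-\big(\sqrt{z_0}-\sqrt{\tilde z_0}\big)^2 .
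\]
Both $H_k-\tilde H_k$ and $\Delta_k$ have the sign of $x_k-\tilde x_k$. Hence $x=\tilde x$. \qed
\end{proof}

\section{Computation of NE with Equal Losses}\label{sec:equal}

We now treat the potentials as unknowns and express the equilibrium conditions as flow conservation in an auxiliary network. Sections~\ref{sec:aux} and~\ref{sec:recover} apply to every game satisfying Assumption~\ref{ass:cost}.

\subsection{The Auxiliary Network}\label{sec:aux}

Call a number \emph{moderate} if it is at most $2^{\poly(L,\log(1/\eps))}$. It suffices to find an $O(\eps)$-NE. After scaling down the values and $\eps$, and perturbing the data by at most $\eps$, we may assume that every $b_k\le1/2$ is the square of a rational and that every $\ell_k$ is positive. Let $\rho_k=\ell_k/d_k$.

We may also assume that
\begin{equation}\label{eq:inada}
c_k'(x)\ge\nu x/(1-x),\qquad\text{with $1/\nu$ moderate}.
\end{equation}
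To see this, add $\nu x/(1-x)$ to $c_k'$, which preserves $\frac12$-steepness and $1$-steepness. In the original game, a deviation above $1-\delta$ beats the deviation to $1-\delta$ by at most $\delta d_k$. On $[0,1-\delta]$ the added cost is at most $\nu/\delta$. So we can take $\delta=\eps/(1+\max_kd_k)$ and $\nu=\eps\delta$.

By~\eqref{eq:inada} we can fix a power $m$ of $1/4$, with $1/m$ moderate, such that
\begin{equation}\label{eq:m}
3m<b_{\min}=\min_kb_k,\qquad c_k'(1-3m/b_{\min})\ge5d_k\quad\text{for all }k.
\end{equation}
The auxiliary network has a source $0^+$ and, for each defender $k$, an entry $k^-$ and an exit $k^+$. A vector $p$ assigns to them the potentials $z_0$, $a_k$, and $z_k$. It ranges over the box $B$ given by $z_0,a_k\in[m,1]$ and $z_k\in[b_k,1]$, whose lowest corner we denote by $\lb$. Write $y_+=\max\{y,0\}$ and put
\[
x_k=(1-a_k/z_k)_+,\qquad g_k=a_kc_k'(x_k).
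\]
Let $\eta>0$ be a small parameter. For $i\sim k$ with $k\neq 0$, a \emph{link} from $i^+$ to $k^-$ carries the flow $(a_k-z_i)_+/\eta$. Let $e_k$ be the total link flow into $k^-$, and $f_i$ the total link flow out of $i^+$. An \emph{inner arc} from $k^-$ to $k^+$ carries $g_k/\ell_k$, and the source receives $z_0$ from outside. The differences between inflow and outflow are
\[
\bar E_{0^+}=z_0-f_0,\qquad \bar E_{k^-}=e_k-g_k/\ell_k,\qquad \bar E_{k^+}=s_k:=g_k/\ell_k-f_k .
\]
The \emph{excess} of vertex $v$ is
\begin{equation}\label{eq:excess}
E_v(p)=\bar E_v(p)+\eta(p_v-\lb_v)+\begin{cases}(1-\rho_k)(s_k)_+&\text{if }v=k^-,\\0&\text{otherwise.}\end{cases}
\end{equation}
The middle term is a regularization. We call the last term the \emph{refund}. It is there because a surplus $s_k$ corresponds to only $\rho_ks_k$ units of attack ending at $k$. No flow leaves a vertex of potential $1$, so
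\begin{equation}\label{eq:top}
p_v=1\ \Longrightarrow\ E_v(p)\ge0 .
\end{equation}

\begin{definition}
A point $p\in B$ is a \emph{$\delta$-solution} if every vertex $v$ has $E_v(p)\ge-\delta$, and has $E_v(p)\le\delta$ unless $p_v=\lb_v$.
\end{definition}

We will choose $1/\eta$ moderate, and then $E$ has a moderate Lipschitz constant on $B$. It is therefore enough to approximate a $\delta$-solution to polynomially many bits. Moving the coordinates that are very close to their lower bounds onto these bounds then gives a rational $2\delta$-solution.

\subsection{Recovering the Strategies}\label{sec:recover}

\begin{lemma}\label{lem:recover}
There is a moderate $C$, depending only on $n$, $m$, and the losses, with the following property. Let $\gamma=C\eta\le1$. Given an $\eta$-solution, we can compute in polynomial time a strategy $\pi$ such that in the profile $(\pi,x)$:
\begin{enumerate}
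\item[(a)] the attacker can gain at most $\gamma$;
\item[(b)] $|W_k-c_k'(x_k)|\le\gamma$ for all $k$;
\item[(c)] $|\alpha_k(P)-z_0/a_k|\le\gamma$ for every $P$ in the support of $\pi$ and every defender $k\in P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $O(\cdot)$ hides moderate factors depending only on $n$, $m$, and the losses. Let $q_k=\rho_k(s_k)_+$ if $z_k=b_k$, and $q_k=0$ otherwise. We have $s_k\ge-2\eta$, and $s_k\le\eta$ unless $z_k=b_k$. Hence $\rho_ks_k=q_k+O(\eta)$, and
\begin{equation}\label{eq:q}
g_k=\ell_kf_k+d_kq_k+O(\eta),\qquad E_{k^-}=e_k-f_k-q_k+O(\eta).
\end{equation}
In particular $e_k\ge g_k/d_k-O(\eta)$. Also $f_0\le z_0+2\eta$.

Suppose that $a_k\le3m$. Then~\eqref{eq:m} gives $e_k\ge5m-O(\eta)\ge4m$. As $a_k<b_{\min}$, all this flow comes from the source. So $z_0<a_k\le3m$ and $f_0\ge4m$, a contradiction. Thus $a_k>3m$ for all $k$. Then also $z_0>m$, since otherwise $f_0\ge2m/\eta$. The lower bounds $m$ are therefore inactive, and
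\[
f_0=z_0+O(\eta),\qquad e_k=f_k+q_k+O(\eta).
\]

Keep the link flows, put $f_k+q_k$ on the inner arc of $k$, and send $q_k$ from $k^+$ to a new sink. If $a_k\ge z_k$, then $g_k=0$ and this inner arc carries $O(\eta)$ by~\eqref{eq:q}. Delete such arcs. Apart from the arcs into the sink, every remaining arc with positive flow strictly increases the potential. So the flow is acyclic, and it is conserved up to $O(\eta)$ at entries and exits. Decompose it into polynomially many paths and keep those that lead from the source to the sink. The discarded paths have total weight $O(\eta)$ and the kept ones $z_0+O(\eta)$. The kept paths correspond to simple paths of $G$, and their normalized weights define $\pi$.

Every link carries at most $2$, so $a_k\le z_i+2\eta$ whenever $i\sim k$. Moreover $1-x_k\le a_k/z_k$ and $z_k\ge b_k$. By telescoping, every path of $G$ yields at most $z_0+O(\eta)$. On a kept path we also have $z_i<a_k$ and $1-x_k=a_k/z_k$, and $z_t=b_t$ at the target. This gives (c), and shows that a kept path yields $z_0+O(\eta)$, which gives (a). Finally, by (c) and~\eqref{eq:q},
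\[
W_k=\frac{z_0}{a_k}\cdot\frac{d_kq_k+\ell_kf_k}{z_0}+O(\eta)=c_k'(x_k)+O(\eta),
\]
which is (b). \qed
\end{proof}

From now on $\eta$ is fixed so that $1/\eta$ is moderate and $\gamma\le\eps^4/4$. By~\eqref{eq:regret}, an $\eta$-solution yields an $\eps$-NE.

\subsection{Square-Root Coordinates}

A map $F$ is \emph{$\eta$-strongly monotone} if $\langle F(u)-F(\tilde u),u-\tilde u\rangle\ge\eta\|u-\tilde u\|^2$, and \emph{monotone} if this holds with $\eta=0$. Substitute $u_v=\sqrt{p_v}$. The vector $u$ ranges over a rational box.

\begin{lemma}\label{lem:sqrt}
Let an arc from $v$ to $w$ carry the flow $u_vu_wH(u_w/u_v)$, where $H$ is nondecreasing. Then its contribution to the map $u\mapsto(\bar E_v/u_v)_v$ is monotone. Every link has this form, and so does the inner arc of $k$ if $c_k$ is $\frac12$-steep.
\end{lemma}
\begin{proof}
The arc contributes $-u_wH$ to coordinate $v$ and $u_vH$ to coordinate $w$. This vector is orthogonal to $u$. So for two points $u,\tilde u$ the inner product in question equals
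\[
\big(H(u_w/u_v)-H(\tilde u_w/\tilde u_v)\big)\,(u_w\tilde u_v-u_v\tilde u_w)\ge0 .
\]
For a link, $H(r)=(r-1/r)_+/\eta$. For an inner arc, $H(r)=\sqrt{1-x}\,c_k'(x)/\ell_k$ with $x=(1-r^{-2})_+$. \qed
\end{proof}

We use a classical fact, which goes back to L\"uthi~\cite{lu}; see also~\cite{afsz}.

\begin{lemma}\label{lem:ellipsoid}
Let $F$ be an $\eta$-strongly monotone map on a rational box, with norm and Lipschitz constant at most $\Lambda$, that can be evaluated to any precision in polynomial time. There is a unique point $u^*$ of the box with $\langle F(u^*),u-u^*\rangle\ge0$ for all $u$ in the box. It can be approximated within $\delta$ in time polynomial in the length of the description of the box and in $\log(\Lambda/(\eta\delta))$.
\end{lemma}

Inexact evaluation does no harm here. At a query point $u$ we have $\langle F(u),u-u^*\rangle\ge\eta\|u-u^*\|^2$. So unless $\|u-u^*\|\le\delta$, an ellipsoid cut along a good estimate of $F(u)$ keeps the ball of radius $\eta\delta^2/(4\Lambda)$ around $u^*$. Hence one of polynomially many queries is close to $u^*$. Such a query is recognized by the residual $R=\|u-\Pi(u-F(u))\|$, where $\Pi$ is the projection on the box, because $R/(2+\Lambda)\le\|u-u^*\|\le(1+\Lambda)R/\eta$~\cite{fp}.

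\begin{theorem}\label{th:equal}
If $\ell_k=d_k$ and $c_k$ is $\frac12$-steep for all $k$, then an $\eps$-NE can be computed in time $\poly(L,\log(1/\eps))$.
\end{theorem}
\begin{proof}
The refunds vanish. Let $F_v(u)=E_v/u_v$. The arcs contribute monotone maps by Lemma~\ref{lem:sqrt}. The supply at the source contributes $u_{0^+}$, and the regularization contributes $\eta(u_v-\lb_v/u_v)$, whose derivative is at least $\eta$. So $F$ is $\eta$-strongly monotone and Lemma~\ref{lem:ellipsoid} applies. On a box, the inequality defining $u^*$ only restricts the sign of each $F_v(u^*)$, which is the sign of $E_v$. By~\eqref{eq:top}, the point $u^*$ corresponds to a $0$-solution. Approximate it and apply Lemma~\ref{lem:recover}. \qed
\end{proof}

\section{Computation of NE with Unequal Losses}\label{sec:unequal}

The argument above does not cover the refunds. We handle them with two outer loops: one searches for the set of targets, and the other solves the problem for a fixed set. In Sections~\ref{sec:fixed} and~\ref{sec:find} all costs are $1$-steep. For $a_k<z_k$ we have $g_k=a_kc_k'(x_k)=z_k(1-x_k)c_k'(x_k)$, so
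\begin{equation}\label{eq:gs}
\text{every arc flow is nondecreasing in the potential of its head and nonincreasing in that of its tail.}
\end{equation}

\subsection{A Fixed Set of Targets}\label{sec:fixed}

For $A\subseteq[n]$, let $B_A$ be the face of $B$ on which $z_k=b_k$ for $k\in A$. The vertices other than the exits of $A$ are \emph{free}. Let $E^A$ be $E$ with the refunds of all $k\notin A$ dropped. For $k\in A$,
\[
E^A_{k^-}=e_k-D_k+\eta(a_k-m),\qquad D_k=\min\{g_k/\ell_k,\ g_k/d_k+(1-\rho_k)f_k\}.
\]
For $\lambda\in\mathbb R_{\ge0}^A$, let $E^{A,\lambda}$ be obtained by replacing the term $(1-\rho_k)f_k$ in $D_k$ with the constant $\lambda_k$. By~\eqref{eq:gs}, each of the maps $E^A$ and $E^{A,\lambda}$ has two properties on $B_A$.
\begin{enumerate}
\item[(i)] The excess of a free vertex is nonincreasing in the potentials of the other free vertices.
\item[(ii)] The total excess of the free vertices, which equals
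\begin{equation}\label{eq:sum}
z_0+\eta\sum_v(p_v-\lb_v)+\sum_{k\in A}(f_k-D_k),
\end{equation}
is strictly increasing in the potential of every free vertex.
\end{enumerate}
For $E^A$, property (ii) uses $f_k-D_k=\max\{f_k-g_k/\ell_k,\ \rho_kf_k-g_k/d_k\}$.

A \emph{root} of such a map is a point of $B_A$ at which every free vertex $v$ has nonnegative excess, equal to $0$ unless $p_v=\lb_v$. Both maps satisfy~\eqref{eq:top}, so roots exist by Brouwer's theorem.

\begin{lemma}\label{lem:compare}
Let $E'$ be $E^A$ or $E^{A,\lambda}$, and let $p$ be a root of $E'$. If $p^\circ\in B_A$ satisfies $E'_v(p^\circ)\le0$ whenever $p^\circ_v>\lb_v$, then $p^\circ\le p$. In particular, the root is unique.
\end{lemma}
\begin{proof}
Let $\hat p$ be the coordinatewise maximum of $p$ and $p^\circ$. If $p^\circ_v>p_v$, then $E'_v(\hat p)\le E'_v(p^\circ)\le0\le E'_v(p)$ by (i). For the other free vertices, $E'_v(\hat p)\le E'_v(p)$ by (i). So $\hat p=p$ by (ii). \qed
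\end{proof}

\begin{lemma}\label{lem:inner}
The root $p^A$ of $E^A$ can be approximated within $\delta$ in time $\poly(L,\kappa,\log(1/\eps),\log(1/\delta))$.
\end{lemma}
\begin{proof}
Let $p(\lambda)$ be the root of $E^{A,\lambda}$. In this map $D_k$ is a nonnegative, nonincreasing function of $a_k$ alone, so $-D_k/\sqrt{a_k}$ is nondecreasing. All other terms are as in the proof of Theorem~\ref{th:equal}. Hence $p(\lambda)$ can be approximated by Lemma~\ref{lem:ellipsoid}.

Let $\lambda\le\tilde\lambda$, $p=p(\lambda)$, and $\tilde p=p(\tilde\lambda)$. Since $E^{A,\tilde\lambda}\le E^{A,\lambda}$, Lemma~\ref{lem:compare} gives $p\le\tilde p$. So $f_k\le\tilde f_k$ for $k\in A$. Every free vertex $v$ satisfies $E_v^{A,\tilde\lambda}(\tilde p)\le E_v^{A,\lambda}(p)$: if $\tilde p_v>p_v$ the left side is $0$, and otherwise we use (i). Summing and using~\eqref{eq:sum},
\begin{equation}\label{eq:contract}
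\eta\|\tilde p-p\|_1+\sum_{k\in A}|\tilde f_k-f_k|\le\sum_{k\in A}(\tilde D_k-D_k)\le\|\tilde\lambda-\lambda\|_1 .
\end{equation}
The inequality between the outer terms extends to arbitrary $\lambda,\tilde\lambda$, by applying it to their coordinatewise minimum and maximum.

Thus $\lambda\mapsto\big((1-\rho_k)f_k(p(\lambda))\big)_{k\in A}$ is a contraction in the $1$-norm with factor $1-1/\kappa$. Its fixed point $\lambda^*$ has moderate norm, and $p(\lambda^*)=p^A$. Iterating from $0$ halves the distance to $\lambda^*$ every $O(\kappa)$ steps. An error $\delta'$ in each step adds at most $\kappa\delta'$ in total. Finally, by~\eqref{eq:contract}, $p(\lambda)$ is Lipschitz with constant $1/\eta$. \qed
\end{proof}

\subsection{Finding the Set of Targets}\label{sec:find}

\begin{algorithm}[H]
 \hspace*{\algorithmicindent} \textbf{Input:} a game with $1$-steep costs, and $\delta>0$ \\
 \hspace*{\algorithmicindent} \textbf{Output:} a set $A$ such that $p^A$ is a $\delta$-solution
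\begin{algorithmic}[1]
\STATE $A=[n]$
\LOOP
\STATE estimate $s_k(p^A)$ for all $k\in A$ with error at most $\delta/4$ (Lemma~\ref{lem:inner})
\IF{the estimate for some $j\in A$ is below $-\delta/2$}
\STATE $A=A\setminus\{j\}$
\ELSE
\RETURN $A$
\ENDIF
\ENDLOOP
\end{algorithmic}
\caption{Finding the set of targets}
\label{alg:targets}
\end{algorithm}

\begin{theorem}\label{th:unequal}
If $0<\ell_k\le d_k$ and $c_k$ is $1$-steep for all $k$, then an $\eps$-NE can be computed in time $\poly(L,\kappa,\log(1/\eps))$.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:targets} makes at most $n+1$ rounds. We claim that it maintains the invariant $E^A_{k^+}(p^A)=0$ for all $k\notin A$.

Suppose that $j$ is removed, and let $A'=A\setminus\{j\}$. Then $s_j(p^A)<0$. So at $p^A$ the refund of $j$ is zero, $E^{A'}$ agrees with $E^A$, and $E^{A'}_{j^+}<0$. Lemma~\ref{lem:compare} gives $p^A\le p^{A'}$. Let $k\notin A'$. If $z_k>b_k$ at $p^{A'}$, then the excess of $k^+$ is $0$ by the definition of a root. Otherwise $z_k$ is the same at both points, and (i) gives $0\le E^{A'}_{k^+}(p^{A'})\le E^{A'}_{k^+}(p^A)\le0$. This proves the invariant.

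At termination $s_k=-\eta(z_k-b_k)\le0$ for $k\notin A$. So the dropped refunds are zero and $E(p^A)=E^A(p^A)$. For $k\in A$ we have $z_k=b_k$ and $E_{k^+}=s_k\ge-\delta$. Hence $p^A$ is a $\delta$-solution. Take $\delta=\eta/2$, approximate $p^A$, and apply Lemma~\ref{lem:recover}. \qed
\end{proof}

We will also need the fact that approximate solutions are close to each other.

\begin{lemma}\label{lem:stable}
If all costs are $1$-steep, any two $\delta$-solutions $p,\tilde p$ satisfy $\|p-\tilde p\|_1\le4(2n+1)\delta/\eta$.
\end{lemma}
\begin{proof}
For a $\delta$-solution, let $\mu_v=(E_v)_+$ if $p_v=\lb_v$, and $\mu_v=0$ otherwise. Then $|E_v-\mu_v|\le\delta$ and $|(s_k)_+-\mu_{k^+}|\le\delta$. Write $\Delta$ for the difference between the values at $p$ and at $\tilde p$. Up to an error of $4\delta$,
\[
\Delta\bar E_v+\eta\Delta p_v=\Delta\mu_v-\begin{cases}(1-\rho_k)\Delta\mu_{k^+}&\text{if }v=k^-,\\0&\text{otherwise.}\end{cases}
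\]
Let $\chi_v=\operatorname{sgn}\Delta p_v$ if $\Delta p_v\ne0$, and $\chi_v=-\operatorname{sgn}\Delta\mu_v$ otherwise. In both cases $\chi_v\Delta\mu_v=-|\Delta\mu_v|$. Multiply the equations by $\chi_v$ and add them. The right side is at most $0$. On the left, the supply contributes $|\Delta z_0|$. An arc from $v$ to $w$ contributes $\chi_w-\chi_v$ times the change of its flow. This is nonnegative by~\eqref{eq:gs}, because $\chi_w>\chi_v$ implies $\Delta p_w\ge0\ge\Delta p_v$, and symmetrically. What remains is $\eta\|\Delta p\|_1\le4(2n+1)\delta$. \qed
\end{proof}

\subsection{Quadratic Costs}

For the cost $x^2/2$, the function $(1-x)c'(x)$ decreases above $x=1/2$. When $d_k\le1$, however, there is room for only one defender in this range. We search for his investment $\tau$ by bisection.

\begin{theorem}\label{th:quadratic}
Let $c_k(x)=x^2/2$ and $0\le\ell_k\le d_k\le1$ for all $k$. An $\eps$-NE can be computed in time $\poly(L,1/\eps)$. If all $\ell_k$ are positive, it can also be computed in time $\poly(L,\kappa,\log(1/\eps))$.
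\end{theorem}
\begin{proof}
Replacing $\ell_k$ with $\max\{\ell_k,\eps d_k\}$ changes payoffs by at most $\eps$ and gives $\kappa\le1/\eps$. So it suffices to prove the second claim. Let $\eps<1/4$ and multiply all losses by $1-2\eps$, which changes payoffs by at most $2\eps$. For $\tau\in[1/2,1-\eps]$ define a cost function by
\[
c_\tau'(x)=\begin{cases}x&\text{if }x\le1-\tau,\\ \tau(1-\tau)/(1-x)&\text{otherwise.}\end{cases}
\]
It is $1$-steep and satisfies~\eqref{eq:inada} with $\nu=\eps/2$, so we can use the same $m$ and $\eta$ for all $\tau$. The slope of $c_\tau'$ is at least $\eps$ everywhere and at most $\eps^{-2}$ on $[0,1-\eps/2]$. We have $c_\tau'(x)=x$ on the set $[0,1-\tau]\cup\{\tau\}$.

For a given $\tau$, use Algorithm~\ref{alg:targets} to compute a $\delta$-solution of the game with costs $c_\tau$, where $\delta\le\eta$. Let $X(\tau)$ be its largest investment. If $X(1/2)\le1/2$, then $c_{1/2}'(x_k)=x_k$ for all $k$, and we are done by Lemma~\ref{lem:recover}. For $\tau=1-\eps$, Lemma~\ref{lem:recover}(b) gives $c_\tau'(x_k)\le1-2\eps+\gamma<c_\tau'(\tau)$, so $X(\tau)<\tau$. Bisection therefore finds $\tau<\tilde\tau\le\tau+\delta$ with $X(\tau)>\tau$ and $X(\tilde\tau)\le\tilde\tau$. The excess is Lipschitz in $\tau$ with a moderate constant. By Lemma~\ref{lem:stable}, a suitable $\delta$ with $1/\delta$ moderate ensures
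\[
\tau<X(\tau)\le\tau+\gamma\le1-\eps/2 .
\]

Let $(\pi,x)$ be the profile that Lemma~\ref{lem:recover} gives for this $\tau$, and let $x_j=X(\tau)$. Let $M_k\ge W_k$ be the probability that the attack reaches $k$. By (b), $M_j\ge\tau-\gamma$. By (c), $M_k\le\alpha_k(P)+2\gamma$ for every $P\ni k$ in the support. For $k\ne j$ there are three cases.
\begin{itemize}
\item Some path in the support visits $k$ before $j$. Then $M_j\le1-x_k+2\gamma$, so $x_k\le1-\tau+3\gamma$.
\item Some path in the support visits $j$ before $k$. Then $M_k\le1-x_j+2\gamma\le1-\tau+2\gamma$.
\item No path in the support visits both. Then $M_k\le1-M_j\le1-\tau+\gamma$.
\end{itemize}
In the last two cases $c_\tau'(x_k)\le1-\tau+3\gamma$, so $x_k\le1-\tau+3\gamma/\eps$. Hence every investment, including $x_j$, is within $3\gamma/\eps$ of $[0,1-\tau]\cup\{\tau\}$. It follows that $|W_k-x_k|\le\gamma+3\gamma/\eps^3\le\eps$ for all $k$. By~\eqref{eq:regret} and (a), the profile is an $\eps$-NE for the quadratic costs. \qed
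\end{proof}

\section{Computational Complexity}\label{sec:complexity}

\begin{lemma}\label{lem:member}
Under Assumption~\ref{ass:cost}, finding an $\eps$-NE is in PPAD.
\end{lemma}
\begin{proof}
The map $p\mapsto\Pi(p-E(p))$, where $\Pi$ is the projection on $B$, can be evaluated to any precision in polynomial time and has a moderate Lipschitz constant. So finding a point that it moves by at most $\delta$ is in PPAD~\cite{ey}. By~\eqref{eq:top}, the image of such a point is a $\Lambda\delta$-solution for a moderate $\Lambda$. Apply Lemma~\ref{lem:recover}. \qed
\end{proof}

Call a fixed cost function $c$ \emph{regular} if it satisfies Assumption~\ref{ass:cost} and has a continuous positive second derivative on $(0,1)$.

\begin{theorem}\label{th:hard}
Fix $\rho\in(0,1]\cap\mathbb Q$ and a regular $c$ that is not $\frac12$-steep. Finding an $n^{-2}$-NE of games with $c_k=c$ and $\ell_k=\rho d_k$ for all $k$ is PPAD-hard, even if the values are distinct and the defenders have bounded degree.
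\end{theorem}

Together with Theorem~\ref{th:equal} and Lemma~\ref{lem:member}, this gives the main result.

\begin{theorem}\label{th:dichotomy}
Fix a regular $c$, and consider games with $c_k=c$ and $\ell_k=d_k$ for all $k$. If $\sqrt{1-x}\,c'(x)$ is nondecreasing on $[0,1)$, an $\eps$-NE can be computed in time $\poly(L,\log(1/\eps))$. Otherwise the problem is PPAD-complete, already for $\eps=n^{-2}$.
\end{theorem}

The rest of this section proves Theorem~\ref{th:hard}. All constants depend only on $c$ and $\rho$.

\subsection{Threshold Gates}

In \textsc{Pure-Circuit} one has to assign values in $\{0,1,\bot\}$ to the wires of a circuit that may have cycles. Every wire is the output of exactly one gate. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must equal the input if the input is in $\{0,1\}$. The problem is PPAD-complete, even with bounded fan-out~\cite[Theorem~2.1 and Remark~2]{dfhm}.

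We use $N$ \emph{threshold gates} of bounded fan-out. Gate $i$ has a set $I_i$ of at most two input gates and a threshold $\beta_i\in\{\frac13,\frac12,\frac23\}$. We seek numbers $Y_i\ge-\frac1{10}$ such that
\begin{equation}\label{eq:gates}
\sum_{j\in I_i}Y_j\ge\beta_i+\tfrac1{10}\ \Longrightarrow\ Y_i\le\tfrac1{10},\qquad
\sum_{j\in I_i}Y_j\le\beta_i-\tfrac1{10}\ \Longrightarrow\ Y_i\ge\tfrac9{10}.
\end{equation}
This problem is PPAD-hard. Read $Y\le\frac1{10}$ as $0$, $Y\ge\frac9{10}$ as $1$, and anything else as $\bot$. A gate with threshold $\frac12$ is a NOR. For PURIFY, feed the input to two gates with thresholds $\frac13$ and $\frac23$, and follow each with a gate with threshold $\frac12$. An input of at least $\frac12$ makes the first output $1$, an input of at most $\frac12$ makes the second output $0$, and a bit is copied to both. By taking disjoint copies we may assume that $N$ is large.

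\subsection{The Network}

For $r>1$ let
\[
\psi(r)=c'(1-1/r),\qquad\sigma(r)=r\psi'(r)/\psi(r)>0 .
\]
Since $c$ is not $\frac12$-steep, $\psi(r)/\sqrt r$ is not nondecreasing. So $\sigma_0:=\sigma(r_0)<1/2$ for some $r_0$. Since $\log\psi(r)\to-\infty$ as $r\to1$, the continuous function $\sigma$ is unbounded near $1$. So $\sigma(r_1)=1$ for some $r_1\in(1,r_0)$. Put $r_2=r_0/r_1$ and $\sigma_2=\sigma(r_2)$. Let $\delta>0$ be a small rational constant with $1+\delta<\min\{r_1,r_2\}$, and let $Z$ be a large integer constant.

We first allow zero values, zero losses, and real constants, and remove them at the end. There are two kinds of defenders.
\begin{itemize}
\item A \emph{station} $v$ has no losses. Its value $h_v$ is called its \emph{level}. Node $0$ has level $1$.
\item A \emph{connector} from $v$ to $w$, of \emph{ratio} $r=h_w/h_v>1$ and \emph{weight} $\omega>0$, is a node adjacent to $v$ and $w$. It has value $0$, transit loss $ZNh_v\psi(r)/\omega$, and a target loss $1/\rho$ times as large.
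\end{itemize}
The stations are an \emph{anchor}, the \emph{junctions}, and the \emph{buses}. The anchor has level $1$ and is adjacent only to node $0$. Gate $i$ has three junctions $\lo_i,\md_i,\hi_i$, of levels $2r_0$, $2r_0r_2$, and $2r_0^2$. It has the following \emph{signal connectors}:
\[
\begin{array}{lll}
\md_i\to\hi_j\text{ for each }j\in I_i,\quad&\text{of ratio }r_1\quad&\text{and weight }1,\\
\lo_i\to\md_i,&\text{of ratio }r_2&\text{and weight }\omega_2,\\
\lo_i\to\hi_i,&\text{of ratio }r_0&\text{and weight }\omega_0,
\end{array}
\]
where the positive constants $\omega_2,\omega_0$ satisfy
\begin{equation}\label{eq:weights}
\omega_2|1-\sigma_2|\le1/20,\qquad\omega_0\sigma_0\le\omega_2\sigma_2/4 .
\end{equation}

Each junction $v$ has five buses of its own. Two have levels $h_v/r_0$ and $h_v/r_1$, and each of them has a connector to $v$. Two have levels $h_vr_0$ and $h_vr_1$, and each of them has a connector from $v$. We call these four the \emph{bias connectors} of $v$, and choose their constant weights later. The fifth is the \emph{relief bus}, of level $(1+\delta)h_v$. It is made adjacent to every connector that leaves $v$. Finally, every bus has a \emph{feeder}, which is a connector from node $0$ to the bus with a large constant weight $\omega_{\mathrm f}$.

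\subsection{Equilibria of the Network}

Fix an $N^{-2}$-NE, and let $U$, $a_k$, and $z_k$ be as in Section~\ref{sec:properties}. We write $o(1)$ for quantities that tend to $0$ as $N\to\infty$, uniformly over circuits, equilibria, and nodes, and we write $\approx$ for equality up to $o(1)$. A path is \emph{good} if it yields at least $(1-N^{-1/2})U$. For a connector $k$, a station $v$, and a junction $w$, define
\[
J_k=ZN\cdot\Pr\nolimits_\pi[P\text{ is good and }k\in P],\qquad z_v=h_v(1+\delta y_v),\qquad S_w=\sum_{k\text{ into }w}J_k-\sum_{k\text{ out of }w}J_k .
\]
The numbers $y_v$ carry the signals.

\begin{lemma}\label{lem:gadget}
If first $\omega_{\mathrm f}$ and then $Z$ are chosen large enough, the following hold.
\begin{enumerate}
\item[(a)] Every bus has $y_v\approx0$, and every junction has $-o(1)\le y_v\le1+o(1)$.
\item[(b)] Every signal or bias connector $k$ from $v$ to $w$, of ratio $r$ and weight $\omega$, has
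\[
J_k\approx\frac{\omega\,(1+\delta y_v)}{\psi(r)}\;\psi\Big(r\,\frac{1+\delta y_w}{1+\delta y_v}\Big).
\]
\item[(c)] At a junction $v$, $S_v>0$ implies $y_v\approx0$, and $S_v<0$ implies $y_v\approx1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Best responses.} Deviations by $\pm1/N$ show that
\[
c'(x_k-1/N)-1/N\le W_k\le c'(x_k+1/N)+1/N,
\]
where each inequality holds when its argument lies in $[0,1)$. So $W_k\approx0$ implies $x_k\approx0$, and $W_k\approx c'(x_k)$ when $x_k$ is bounded away from $1$. In particular all stations have $x_v\approx0$, and the anchor guarantees $U\ge1-o(1)$.

It follows that the paths that are not good have total probability $O(N^{-3/2})$. Losses are $O(N)$, so these paths contribute $o(1)$ to every exposure. Good paths end at stations. Let $h_{\max}$ be the highest level. A node on a good path has $z_k\le h_{\max}+o(1)$ by Observation~\ref{obs:potentials}. Any other node has $x_k\approx0$. As every node is at bounded distance from node $0$, all potentials lie between $1-o(1)$ and $h_{\max}+o(1)$. So all $x_k$ are bounded away from $1$, and stations have $a_v\approx z_v$. On a good path, consecutive nodes $i,k$ have $z_i\approx a_k$, and the target $v$ has $z_v\approx h_v$.

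For a connector $k$ from $v$, of ratio $r$ and weight $\omega$, the relation $W_k\approx c'(x_k)$ now reads
\begin{equation}\label{eq:J}
J_k\approx\frac{\omega\,a_k\,\psi(z_k/a_k)}{U\,h_v\,\psi(r)} .
\end{equation}
In particular $J_k\le K\omega$ for large $N$, where $K$ depends only on $c$ and the levels.

\emph{Buses.} There are $15N$ feeders, so good paths through feeders have probability at most $15K\omega_{\mathrm f}/Z$. Choose $Z$ so that this is below $1/2$. Then some good path ends at the anchor, and $U\approx1$. The feeder $k$ of a bus $w$ has $a_k=U$ and $z_k\ge a_w\ge h_w-o(1)$. So $J_k\ge\omega_{\mathrm f}-o(1)$ by~\eqref{eq:J}. All these paths go on to $w$. Choose $\omega_{\mathrm f}$ larger than $K$ times the total weight of the other connectors adjacent to any one bus. Then some good path ends at $w$, and $z_w\approx h_w$.

\emph{Junctions.} Let $k$ be a signal or bias connector from $v$ to $w$. It is adjacent to a bus of level at most $(1+\delta)h_v$, namely $v$ itself or the relief bus of $v$. Hence
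\begin{equation}\label{eq:gap}
a_k\le(1+\delta)h_v+o(1),\qquad z_k\ge h_w-o(1),\qquad\text{where }(1+\delta)h_v<h_w .
\end{equation}
By~\eqref{eq:J}, $J_k$ is bounded away from $0$. Applying this to a connector from a lower bus, we see that every junction $v$ lies on a good path. Either this path ends at $v$, and $z_v\approx h_v$, or it continues to an adjacent connector $k$, and $z_v\approx a_k\le(1+\delta)h_v+o(1)$ by~\eqref{eq:gap}. Since also $z_v\ge h_v$, we get (a).

For a signal or bias connector $k$ from $v$ to $w$, part (a) gives $a_k=\min_{i\sim k}z_i\approx z_v$. By (a) and~\eqref{eq:gap}, the only neighbour of $k$ whose potential can be close to $z_k$ is $w$. So every good path through $k$ continues to $w$, and $z_k\approx z_w$. Now (b) follows from~\eqref{eq:J}.

Thus the good paths that visit a junction $v$ are exactly those through its incoming connectors. They end at $v$ or continue to an outgoing connector. Any other good path through an outgoing connector $k$ enters it from the relief bus. If $S_v>0$, some good path ends at $v$, so $z_v\approx h_v$. If $S_v<0$, some good path enters such a connector $k$ from the relief bus, so $z_v\approx a_k\approx(1+\delta)h_v$. This proves (c). \qed
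\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}

Expanding Lemma~\ref{lem:gadget}(b) to first order in $\delta$ gives
\begin{equation}\label{eq:linear}
J_k=\omega+\delta\omega\big((1-\sigma(r))\,y_v+\sigma(r)\,y_w\big),
\end{equation}
up to an error $\omega\delta\xi(\delta)+o(1)$, where $\xi(\delta)\to0$ as $\delta\to0$.

Consider a junction $v$. Per unit of weight, a bias connector contributes an expression $g+\delta g'y_v$ to $S_v$. The four pairs $(g,g')$ are
\[
(1,\sigma_0),\qquad(-1,\sigma_0-1),\qquad(1,1),\qquad(-1,0).
\]
They span $\mathbb R^2$, and their combination with coefficients $1$, $1$, $1-2\sigma_0$, $1-2\sigma_0$ is zero. These coefficients are positive exactly because $\sigma_0<1/2$. Hence every vector of $\mathbb R^2$ is a combination of the four pairs with positive coefficients. So the bias weights can give any prescribed values to the constant term of $S_v$ and to the coefficient of $y_v$ in $S_v$.

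We use them to cancel the coefficient of $y_v$ and to set the constant terms as follows:
\begin{align}
S_{\md_i}/\delta&=\beta_i-\sum_{j\in I_i}y_{\hi_j}+\omega_2(1-\sigma_2)\,y_{\lo_i},\label{eq:mid}\\
S_{\lo_i}/\delta&=\omega_2\sigma_2\big(\tfrac12-y_{\md_i}\big)-\omega_0\sigma_0\,y_{\hi_i},\label{eq:lo}\\
S_{\hi_i}/\delta&=\omega_0(1-\sigma_0)\big(y_{\lo_i}-\tfrac12\big).\label{eq:hi}
\end{align}
The terms involving other junctions are those given by~\eqref{eq:linear}. No $y_{\md_j}$ appears in~\eqref{eq:hi}, because $\sigma(r_1)=1$. Fan-out is bounded, so there are finitely many types of junctions, and the bias weights can be kept between positive bounds independent of $\delta$. Hence \eqref{eq:mid}--\eqref{eq:hi} hold up to an error $\xi'(\delta)+o(1)$, with $\xi'(\delta)\to0$.

We may move the levels and the weights by at most $\delta^2$, keeping each relief level equal to $1+\delta$ times the level of its junction, so that all values and losses become rational. Lemma~\ref{lem:gadget} is unaffected, and by continuity of $\sigma$ the error keeps the same form. Fix $\delta$ so that
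\[
\xi'(\delta)<\min\big\{1/20,\ \omega_2\sigma_2/4,\ \omega_0(1-\sigma_0)/2\big\},
\]
and then fix $\omega_{\mathrm f}$ and $Z$ as in Lemma~\ref{lem:gadget}.

Put $Y_i=y_{\hi_i}$ and let $N$ be large. Suppose that $\sum_{j\in I_i}Y_j\ge\beta_i+\frac1{10}$. We apply~\eqref{eq:weights} and Lemma~\ref{lem:gadget}(c) along the gate. By~\eqref{eq:mid}, $S_{\md_i}<0$, so $y_{\md_i}\approx1$. By~\eqref{eq:lo}, $S_{\lo_i}<0$, so $y_{\lo_i}\approx1$. By~\eqref{eq:hi}, $S_{\hi_i}>0$, so $Y_i\approx0$. If instead $\sum_{j\in I_i}Y_j\le\beta_i-\frac1{10}$, all three signs are reversed and $Y_i\approx1$. Hence $Y$ satisfies~\eqref{eq:gates}.

Finally, change the values and the stations' losses by at most $N^{-2}/4$, so that the values are positive and distinct and every node has $\ell_k=\rho d_k>0$. An $(N^{-2}/2)$-NE of the resulting game is an $N^{-2}$-NE of the game analysed above. The game is built in polynomial time, its defenders have bounded degree, and $n\ge15N$, so $n^{-2}\le N^{-2}/2$. \qed

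\section{Conclusions}

When an attack harms the nodes on its way as much as it would harm them as targets, the complexity of equilibrium for a common regular cost $c$ is decided by whether $\sqrt{1-x}\,c'(x)$ is nondecreasing. If it is, the equilibrium conditions are monotone in square-root coordinates. If it decreases anywhere, a junction can be made insensitive to its own potential, and junctions become logic gates.

For unequal losses our classification is not complete. Costs that are $\frac12$-steep but not $1$-steep remain open, and we do not know whether the dependence on $\kappa$ in Theorems~\ref{th:unequal} and~\ref{th:quadratic} can be made logarithmic. We also leave open whether the hard cases stay hard for constant $\eps$.

\end{document}
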